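# Exact misclassification limit of extreme learning machine with selectively sampled hidden nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov sampling, random search and pruning all try to improve an extreme learning machine (ELM) by keeping a well-chosen part of a random pool. We determine how much such selection can achieve in high dimension. Inputs are uniform on a sphere in $\mathbb R^d$, and the label depends on finitely many directions. A learner keeps $n$ of $N$ random hidden nodes, where $N$ may be as large as $\exp(d^{1-\delta})$, and trains an arbitrary activation function at each. We prove that degree $k\ge2$ becomes available at width $n\approx a\,(d/(2\log(N/n)))^k$. At this width the smallest misclassification risk converges to that of the best degree-$k$ polynomial perturbed by Gaussian noise, whose size is a nuclear norm of the leading coefficients divided by $\sqrt a$. No margin, weight bound or smoothness is assumed. The limit is attained from uniformly ergodic Markov chain samples.

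**Keywords:** Generalization ability; Extreme learning machine; Markov sampling; Node selection; Polynomial threshold function

## 1. Introduction

An extreme learning machine (ELM) draws its hidden layer at random and trains the output weights [2]. Yuan, Chen, Zhou, Deng and Zou [1] bounded its misclassification risk for uniformly ergodic Markov chain (u.e.M.c.) samples. Their experiments, like those for support vector machines in [3], suggest that selective sampling can beat independent sampling. Their bound matches the independent rate and contains an unevaluated approximation term, so it does not say how much selection can gain.

The question is sharpest when selection changes the hypothesis space. In a kernel machine the retained inputs are the hidden nodes, so Markov sampling selects nodes from a random pool. Random search [4] does the same, as does the sparse ELM [5], whose analysis is proposed in [1].

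For the squared loss without selection, Ghorbani, Mei, Misiakiewicz and Montanari [6] showed that between $d^{k+\delta}$ and $d^{k+1-\delta}$ random nodes fit a polynomial of degree $k$. Hu, Lu and Misiakiewicz [7] treated ridge regression at the transition widths. Such lower bounds do not carry over to classification, since a function can have the right sign and a large squared error. Kamath, Montasser and Srebro [8] explain why lower bounds for the 0–1 loss are much harder.

Selection has been studied from other angles. Pruning neurons is comparable to random features up to polynomial factors [9]. Exact asymptotics for data selection are known for linear predictors [11,12]. Moniri, Lee, Hassani and Dobriban [10] showed that the slight alignment produced by a gradient step creates polynomial features, and our construction uses the same effect. These works do not give the optimum over all ways of selecting nodes.

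We find this optimum. If $n(2\log(N/n)/d)^k\to a$, the best risk over all selections and all measurable activations tends to

$$
\min_{\deg p\le k}\ \mathbb P\Big\{\operatorname{sign}\Big(p(\xi)+\frac{\|p\|_*}{\sqrt a}\,Z\Big)\ne Y\Big\}.
$$

Here $\xi$ holds the relevant coordinates, $Z$ is an independent standard normal variable, and $\|p\|_*$ is a nuclear norm of the leading part of $p$.

The lower bound has two main ingredients. The first shows that no selection can cancel the Gaussian noise (Lemma 5). The second reduces arbitrary activations to polynomials (Lemma 7). We borrow the decomposition of polynomials into nearly Gaussian factors [13,14], the separation of large and small summands [15], and decoupling by resampling [16].

Section 2 gives the definitions and the results we quote. Section 3 proves the main theorems, Section 4 compares sampling schemes, and Section 5 concludes.

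## 2. Preliminaries

Let $(X,Y)\sim\rho$, where $X$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$ and $Y\in\{-1,1\}$. The regression function is $f_\rho(x)=F(Ux)$. The integer $r$ and the measurable function $F:\mathbb R^r\to[-1,1]$ are fixed, and $U$ is an $r\times d$ matrix with orthonormal rows. With $\operatorname{sign}0=1$, the misclassification risk is

$$
\mathcal R(f)=\mathbb P\{\operatorname{sign}f(X)\ne Y\}
=\tfrac12-\tfrac12\mathbb E[F(UX)\operatorname{sign}f(X)].
$$

Fix $k\ge2$ and $0<\delta<1$. The *pool* consists of independent uniform unit vectors $w_1,\dots,w_N$. Throughout,

$$
d^{k+\delta}\le N\le\exp(d^{1-\delta}),\qquad \mu=\sqrt{\log N/d},\qquad n=O(\mu^{-2k}). \tag{1}
$$

For $I\subset\{1,\dots,N\}$, define the hypothesis space and its *alignment* by

$$
\mathcal M_I=\Big\{\sum_{i\in I}\sigma_i(w_i\cdot x):\ \sigma_i:\mathbb R\to\mathbb R\text{ measurable}\Big\},
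\qquad a_I=\sum_{i\in I}|Uw_i|^{2k}.
$$

The functions $\sigma_i$ absorb output weights, biases and scales. Since $|x|$ is constant, $\mathcal M_I$ also contains radial basis networks and all rotation-invariant kernel predictors with centres $x_i=\sqrt d\,w_i$.

**Definition 1.** A chain with stationary law $\rho$ is a u.e.M.c. if $\|P^j(\cdot|z)-\rho\|_{TV}\le\gamma\tau^j$ for all $z$ and $j\ge1$. We take $\gamma<\infty$ and $0<\tau<1$ independent of $d$.

Let $\mathrm{he}_\ell$ be the orthonormal Hermite polynomials. For a polynomial $p$ of degree at most $k$ on $\mathbb R^r$, put

$$
\|p\|_*=\min\Big\{\sum_j|\beta_j|:\ \deg\Big(p-\sum_j\beta_j\mathrm{he}_k(v_j\cdot\xi)\Big)<k,\ |v_j|=1\Big\}.
$$

This is $\sqrt{k!}$ times the symmetric nuclear norm of the leading coefficient tensor.

**Definition 2.** Let $(\xi,Z)$ be standard normal in $\mathbb R^r\times\mathbb R$. For $a\ge0$,

$$
\mathcal R_k(a)=\inf\Big\{\tfrac12-\tfrac12\mathbb E\big[F(\xi)\operatorname{sign}(p(\xi)+\lambda Z)\big]:\ \deg p\le k,\ \lambda\ge0,\ \|p\|_*\le\lambda\sqrt a\Big\}.
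$$

Let $\mathcal R_j^{\rm poly}$ be the infimum of the same risk over all $p$ of degree at most $j$, with $\lambda=0$.

**Proposition 1.** *The function $\mathcal R_k$ is continuous and nonincreasing, with $\mathcal R_k(0)=\mathcal R_{k-1}^{\rm poly}$ and $\mathcal R_k(a)\to\mathcal R_k^{\rm poly}$ as $a\to\infty$. For $a>0$ the infimum is attained with $\lambda=\|p\|_*/\sqrt a$ and $(p,\lambda)\ne0$.*

**Proof.** Normalize $\mathbb Ep^2+\lambda^2=1$. On this compact set the risk is continuous, because $p(\xi)+\lambda Z\ne0$ almost surely. This gives attainment and right continuity in $a$. Shrinking the leading part of $p$ gives left continuity. Surplus noise is a random shift of the constant term, so some fixed shift is at least as good. This observation, and letting $\lambda\to0$, give the remaining claims. ∎

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(X)$. Let $\mathcal H_\ell$ be the spherical harmonics of degree $\ell$, of dimension $D_\ell\sim d^\ell/\ell!$. Let $Q_\ell$ be the orthonormal polynomials for the law of $w_1\cdot X$. They converge coefficientwise to $\mathrm{he}_\ell$. The unit vectors $e_i^\ell=Q_\ell(w_i\cdot X)\in\mathcal H_\ell$ satisfy

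$$
\langle h,e_i^\ell\rangle=D_\ell^{-1/2}h(x_i),\qquad h\in\mathcal H_\ell. \tag{2}
$$

Put $\Phi_\ell c=\sum_ic_ie_i^\ell$. For $h\in\mathcal H_\ell$, define

$$
\|h\|_\times=\sup\{|\langle h,uv\rangle|:\ u\in\mathcal H_j,\ v\in\mathcal H_{\ell-j},\ \|u\|=\|v\|=1,\ 0<j<\ell\},
$$

with $\|h\|_\times=0$ when $\ell=1$.

Every $h\in\mathcal H_\ell$ equals $\langle A,x^{\otimes\ell}\rangle$ for a symmetric traceless tensor $A$. Write $X=\sqrt d\,\Gamma/|\Gamma|$ with $\Gamma$ standard normal. Then

$$
h(\Gamma)=(|\Gamma|/\sqrt d)^\ell\,h(X) \tag{3}
$$

is the multiple Wiener integral $I_\ell(A)$. If $u,v$ have tensors $A',A''$, then $\langle h,uv\rangle=(\ell!+o(1))\langle A,A'\otimes A''\rangle$. Let $A_{(j)}$ be $A$ viewed as a $d^j\times d^{\ell-j}$ matrix. Its singular vectors for nonzero singular values are symmetric and traceless, so

$$
\|h\|_\times\asymp\max_{0<j<\ell}\|A_{(j)}\|_{\rm op}. \tag{4}
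$$

We use the following published results.

**(T1)** [17,18]. For $q\ge2$,
$$\|I_\ell(A)\|_q\le C_\ell\big(q^{\ell/2}\|A\|_{\rm inj}+q^{(\ell-1)/2}\|A\|_{\rm HS}\big).$$
By (3) and (4), $\|h\|_q\le C_\ell q^{\ell/2}\|h\|$ on $\mathcal H_\ell$, and for $\ell\ge2$,

$$
\|h\|_q\le C_\ell\big(q^{\ell/2}\|h\|_\times+q^{(\ell-1)/2}\|h\|\big). \tag{5}
$$

**(T2)** [19,20]. Finitely many sequences $I_\ell(A)$, of fixed orders and with convergent covariances, have a jointly normal limit if $\|A_{(j)}^TA_{(j)}\|_{\rm HS}\to0$ for each of them and all $0<j<\ell$.

**(T3)** [21]. A nonzero element of a finite sum of Wiener chaoses is almost surely nonzero.

**(T4)** [22]. For independent real variables $V_i$ with independent copies $V_i'$,
$$\mathbb P\Big\{\Big|\sum_iV_i\Big|\le1\Big\}\le C\Big(\sum_i\mathbb E\min\{1,(V_i-V_i')^2\}\Big)^{-1/2}.$$

**(T5)** [23, Theorem 2.1]. Let $V_1,\dots,V_N$ be independent vectors of length $R$, with $\mathbb P\{|V_i\cdot u|\ge t\}\le C_0\exp(-t^{2/\ell})$ for all unit $u$ and $t>0$. Fix $b\ge1$, let $N$ be large, and let $s\le N$. With probability at least $1-N^{-b}$, every unit vector $c$ with at most $s$ nonzero entries satisfies
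$$\Big|\,\Big|\sum_ic_iV_i\Big|^2-R^2\Big|\le C_{\ell,b,C_0}\big(N^{-b}R^2+R\sqrt s(\log N)^{\ell/2}+s(\log N)^\ell\big).$$

## 3. Generalization bound

Enlarging $n$ only strengthens the lower bound, so assume $n\asymp\mu^{-2k}$. Then $n\to\infty$, and $n\le d^k$ for large $d$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. We begin with two properties of the pool.

**Lemma 1.** *Fix $\ell\ge1$. With probability tending to one, $|w_i\cdot w_j|\le3\mu$ for $i\ne j$, $|Uw_i|\le3\sqrt r\mu$ for all $i$, and*

$$
\big|\|\Phi_\ell c\|^2-|c|^2\big|\le C_\ell(\sqrt s\mu^\ell+s\mu^{2\ell})|c|^2
\quad\text{for all }s\text{ and all }s\text{-sparse }c. \tag{6}
$$

**Proof.** The first two claims follow from $\mathbb P\{|w\cdot v|>t\}\le2e^{-dt^2/2}$ for unit $v$. By (2) and (T1), a constant multiple of $\sqrt{D_\ell}\,e_i^\ell$ satisfies the hypothesis of (T5). Take $b=\ell+2$ and a union bound over $s$. ∎

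In particular, $|\langle e_i^\ell,e_j^\ell\rangle|\le C\mu^\ell$ for $i\ne j$, and for $s$-sparse $c$,

$$
\|\Phi_\ell c\|\le C(1+\sqrt s\mu^\ell)|c|. \tag{7}
$$

The latter bound also holds for $\ell=0$.

Let $\Pi_\theta$ be the nearest-point map onto the convex set $\{h\in\mathcal H_k:\|h\|_\times\le\theta^k\}$. Give the nodes independent random signs $\varepsilon_i$.

**Lemma 2.** *Fix $0<\theta\le1/2$. With probability tending to one, the following holds for every $n$-sparse $c$ with $|c|\le1$ that is supported on nodes of one sign. There is $h\in\mathcal H_k$ with $\|h-\Pi_\theta\Phi_kc\|\le C/d$ such that*
$$|\langle h,e_i^k\rangle|\le C\theta\mu^k$$
*for all but at most $8\theta n$ nodes of the other sign. The constant $C$ does not depend on $\theta$.*

**Proof.** Condition on the signs and on the nodes of the first sign. On each support take a $1/d$-net of the unit ball. There are at most $N^n(3d)^n\le N^{2n}$ net points. Since $\Pi_\theta$ is 1-Lipschitz and (7) holds with probability tending to one, it suffices to treat $h=\Pi_\theta\Phi_kc$ for net points with $\|\Phi_kc\|\le C$.

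Apply (5) with $q=\theta^{-1}\log N$. Since $k\ge2$, we get $\|h\|_q\le C\theta(\log N)^{k/2}$ for large $d$. By (2) and Markov's inequality, the nodes of the other sign violate the claimed bound independently, each with probability at most $N^{-1/\theta}$. The union bound is $N^{2n}(N^{1-1/\theta})^{8\theta n}\le N^{-2n}$. ∎

Call a sequence of pools *regular* if it meets two conditions:

- For each fixed $\ell$, the conclusions of Lemma 1 hold for all large $d$.
- At least half of the sign vectors satisfy Lemma 2 for $\theta=1/2,\dots,1/j_d$, where $j_d\to\infty$.

By diagonalization and Markov's inequality, there are events of probability tending to one such that any pools chosen from them form a regular sequence.

In Lemmas 3–7 we fix a regular sequence along an infinite set of dimensions, and a nonprincipal ultrafilter on that set. Limits, boundedness and $o(1)$ refer to this ultrafilter. Thus bounded numerical sequences converge, and tight sequences have limit laws.

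Let $\mathbf H_\ell$ be the Hilbert space of bounded sequences $h_d\in\mathcal H_\ell$, modulo null sequences. By (T1), finite sums of such elements form an algebra $\mathbf P$, and multiplication is continuous at bounded degrees. For $\ell\ge1$, put
$$\mathbf G_\ell=\{h\in\mathbf H_\ell:\|h\|_\times\to0\}.$$
Give its elements weight $\ell$, and let weights add in products. Let $\Pi$ be the orthogonal projection of $\mathbf H_k$ onto $\mathbf G_k$.

**Lemma 3.** *Choose an orthonormal basis of each $\mathbf G_\ell$. In the limit, the basis elements are independent standard normal variables. The Hermite monomials of weight $\ell$ in these elements form an orthonormal basis of $\mathbf H_\ell$.*

**Proof.** We have $\|A_{(j)}^TA_{(j)}\|_{\rm HS}\le\|A_{(j)}\|_{\rm op}\|A\|_{\rm HS}$, so the first claim follows from (3), (4) and (T2). Moments converge by (T1). Hence the Hermite monomials are orthonormal.

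An element of $\mathbf H_\ell$ that is orthogonal to all products $uv$ with $u\in\mathbf H_j$, $v\in\mathbf H_{\ell-j}$, $0<j<\ell$, lies in $\mathbf G_\ell$. By induction, the monomials of weight at most $\ell$ therefore span a dense subspace of $\mathbf H_0\oplus\dots\oplus\mathbf H_\ell$. Taking orthogonal complements proves the second claim. ∎

**Lemma 4.** *Let $c$ be bounded and $n$-sparse, and let $\ell\ge k$. Uniformly over polynomials $T$ of degree at most $\ell$ and bounded norm,*

$$
\langle\Phi_\ell c,T\rangle=D_\ell^{-1/2}\sum_ic_iT(x_i)+o(1). \tag{8}
$$

*If $\ell>k$ and $\max_i|c_i|\to0$, then $\Phi_\ell c\in\mathbf G_\ell$.*

**Proof.** By (2) and (7), the harmonic component of $T$ of degree $j<\ell$ contributes at most $Cd^{(j-\ell)/2}(1+\sqrt n\mu^j)$ to the right side of (8). This tends to zero, because $\sqrt n\mu^\ell=O(1)$ and $\mu\sqrt d\to\infty$. The component of degree $\ell$ gives the left side.

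For unit $u\in\mathcal H_j$ and $v\in\mathcal H_{\ell-j}$, it follows that

$$
|\langle\Phi_\ell c,uv\rangle|\le C\Big|\sum_ic_i\langle u,e_i^j\rangle\langle v,e_i^{\ell-j}\rangle\Big|+o(1). \tag{9}
$$

By duality in (7), the $s$-th largest of the numbers $|\langle u,e_i^j\rangle|$ is at most $C(s^{-1/2}+\mu^j)$. Let $c_s^*$ be the decreasing rearrangement of $|c_i|$. The sum in (9) is at most a constant times
$$\sum_sc_s^*/s+\mu\sqrt{1+\log n}+\sqrt n\mu^\ell.$$
Under the additional assumptions, $c_s^*\le\min\{o(1),Cs^{-1/2}\}$, and all three terms tend to zero. ∎

The next lemma shows that any signal of degree $k$ is accompanied by Gaussian noise.

**Lemma 5.** *Let $c$ be supported on $I$, with $|I|\le n$, and suppose $\Phi_kc$ is bounded. Then $c$ is bounded, and*
$$\lim\sum_i|c_i||Uw_i|^k\le\sqrt{\lim a_I}\ \|\Pi\Phi_kc\|.$$

**Proof.** First assume $|c|\le1$. Write $c=c^\bullet+c^\circ$, where $c^\bullet$ holds the $\lceil\theta_dn\rceil$ largest entries. If $\theta_d\to0$ slowly enough, then

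$$
\lim_{\theta\to0}\ \lim_d\max_{|S|\le\theta n}|c^\circ_S|=0. \tag{10}
$$

In particular, $\max_i|c_i^\circ|\to0$.

For random signs, $\langle\Phi_k(\varepsilon c),\Phi_k(\varepsilon c^\circ)\rangle$ has mean $|c^\circ|^2$ and variance $O(\mu^{2k})$. The same is true with $c^\circ$ in place of $c$. For $0<j<k$, the operator $M_j=\sum_i\varepsilon_ic_i^\circ\,e_i^j\otimes e_i^{k-j}$ satisfies
$$\mathbb E_\varepsilon\operatorname{tr}(M_jM_j^*)^2\le\sum_i(c_i^\circ)^4+C\mu^2\to0,$$
as one sees by pairing the signs. By regularity and (9), we can fix signs that satisfy Lemma 2, make both inner products equal to $|c^\circ|^2+o(1)$, and give $\Phi_k(\varepsilon c^\circ)\in\mathbf G_k$.

Let $c_\pm$ be the restrictions of $c$ to the two sign classes. Separate the exceptional nodes in Lemma 2 and use (7) for them. This gives
$$|\langle\Pi_\theta\Phi_kc_\pm,\Phi_kc^\circ_\mp\rangle|\le C\theta+C\max_{|S|\le8\theta n}|c_S^\circ|+o(1).$$
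In $\mathbf H_k$, the maps $\Pi_\theta$ are projections onto closed convex sets that decrease to $\mathbf G_k$. They therefore converge pointwise to $\Pi$ as $\theta\to0$. By (10), $\langle\Pi\Phi_kc_\pm,\Phi_kc^\circ_\mp\rangle=0$. Consequently,
$$\langle\Pi\Phi_kc,\Phi_kc^\circ\rangle
=\langle\Pi\Phi_k(\varepsilon c),\Phi_k(\varepsilon c^\circ)\rangle=\lim|c^\circ|^2.$$

The same argument for $c^\circ$ gives $\|\Pi\Phi_kc^\circ\|=\lim|c^\circ|$. By the Cauchy–Schwarz inequality,

$$
\|\Pi\Phi_kc\|\ge\lim|c^\circ|. \tag{11}
$$

Since $c^\bullet$ is $o(n)$-sparse, (6), (7) and (11) give $\lim|c^\bullet|=\lim\|\Phi_kc^\bullet\|\le C\lim\|\Phi_kc\|$. Applying these bounds to $c/|c|$ proves boundedness in general, and (11) extends by scaling. Finally,
$$\sum_i|c_i||Uw_i|^k\le|c^\circ|\sqrt{a_I}+C\sqrt{\lceil\theta_dn\rceil}\,\mu^k,$$
and the last term tends to zero. ∎

We now turn to arbitrary activations. Put $\kappa=\delta/5$ and $K=\lceil k/\kappa\rceil$. Let $|I|\le n$ and $|I|\to\infty$. Number the nodes of $I$ as $1,2,\dots$, and put $G_i=w_i\cdot X$. The $G_i$ with fixed indices are orthonormal in $\mathbf G_1$. Let $g_1,g_2,\dots$ be independent standard normal variables.

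**Definition 3.** Functions $\varphi_i=b_i+J_i$, which may depend on $d$, are *admissible* if $|b_i|\le1$, each $b_i$ is orthogonal to the polynomials of degree at most $K$ under the Gaussian measure, and
$$\mathbb Eb_i(g_i)^2\le\psi_i,\qquad \mathbb P\{J_i(g_i)\ne0\}\le\psi_i,\qquad \sum_i\psi_i\le M$$
for a constant $M$. We number the nodes so that $\psi_i$ is nonincreasing. The size of $J_i$ is unrestricted.

**Lemma 6.** *Let $(\varphi_i)$ be admissible. Let $\zeta$ be a finite orthonormal family from $\mathbf G_1\cup\dots\cup\mathbf G_K$, orthogonal to every $G_i$ with fixed index. For each fixed $h$, the vectors*
$$\Big(\zeta,G_1,\dots,G_h,\sum_i\varphi_i(G_i)\Big)
\quad\text{and}\quad
\Big(\zeta^*,g_1,\dots,g_h,\sum_i\varphi_i(g_i)\Big)$$
*have the same limit law. Here $\zeta^*$ is standard normal and independent of the $g_i$, and the last coordinate takes values in $[-\infty,\infty]$.*

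The proof is in the Appendix. Call $\sum_iq_i(G_i)$ a *ridge polynomial* if every $q_i$ has degree at most $K$.

**Lemma 7.** *Suppose $f\in\mathcal M_I$ and $\mathbb P\{|f|\le1\}\ge\epsilon$ for a fixed $\epsilon>0$. Then*
$$f=p+\sum_i\varphi_i(G_i),$$
*where $p$ is a ridge polynomial of bounded norm and $(\varphi_i)$ is admissible.*

**Proof.** *Step 1: an atom forces additivity.* Suppose $p$ is a ridge polynomial of bounded norm, $(\varphi_i)$ is admissible, and the limit law of $p+\sum_i\varphi_i(G_i)$ has mass at least $\epsilon$ at zero. Expand $p$ by Lemma 3 in bases containing the $G_i$. Let $p^*$ be the same expansion in independent normal variables, with $g_i$ in place of $G_i$. Lemma 6 gives

$$
\lim\mathbb P\Big\{\Big|p^*+\sum_i\varphi_i(g_i)\Big|\le t\Big\}\ge\epsilon\qquad(t>0). \tag{12}
$$

Resample all variables other than the $g_i$. By Cauchy–Schwarz, the resulting difference of $p^*$ has absolute value at most $2t$ with probability at least $\epsilon^2$.

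Next resample $g_i$ and $g_j$, where $i\ne j$. Two applications of Cauchy–Schwarz show that the event in (12) holds at all four corners with limiting probability at least $\epsilon^4$. The sum of the $\varphi_i$ cancels in the mixed difference, so the mixed difference of $p^*$ then has absolute value at most $4t$.

Let $t\to0$. By (T3), both differences vanish almost surely. Hence $p^*$ is a constant plus $\sum_iq_i(g_i)$, with centred $q_i$ of degree at most $K$.

*Step 2: the polynomial can be made bounded.* Suppose $f$ has the stated form, except that $\|p\|$ may be unbounded. Fix $h>M/\epsilon$. Subtract from $p$ its orthogonal projection onto the ridge polynomials in $G_1,\dots,G_h$, and add that projection to $\varphi_1,\dots,\varphi_h$. Admissibility is preserved by setting $b_i=0$ and $\psi_i=\max\{1,M\}$ for $i\le h$.

Suppose the norm $\Delta$ of the remainder tends to infinity. Step 1 applies to $f/\Delta$ and gives $p^*=\sum_{i>h}q_i(g_i)$, of norm one. Choose $i>h$ with $q_i\ne0$, and condition on all other variables in (12). Since $\psi_i\le M/h$ and $b_i/\Delta\to0$,
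$$\epsilon\le M/h+\sup_u\mathbb P\{|q_i(g_i)-u|\le2t\}.$$
Letting $t\to0$ gives a contradiction.

*Step 3: construction.* Let $\varrho(t)=t^2$ for $|t|\le1$, and $\varrho(t)=2-(2-|t|)_+^2$ otherwise. For $f=\sum_i\sigma_i(G_i)$, put
$$\Psi(\eta)=\sum_i\min_{\deg q\le K}\mathbb E\varrho\big(\sigma_i(g_i)/\eta-q(g_i)\big).$$
Each minimum exists, because the expectation tends to its upper bound $2$ as the coefficients of $q$ grow.

Let $\varphi_i=\sigma_i/\eta-q_i$ at a minimizer, and set $b_i=\varrho'(\varphi_i)/2$. The first-order condition says that $b_i$ is orthogonal to the polynomials of degree at most $K$. Also $|b_i|\le\min\{1,|\varphi_i|\}$, and $b_i=\varphi_i$ where $|\varphi_i|\le1$. Thus $(\varphi_i)$ is admissible whenever $\Psi(\eta)$ is bounded, with $\psi_i=\mathbb E\varrho(\varphi_i)$. By Step 2, it remains to show that $\Psi(1)$ is bounded.

Suppose it is not. We have $\Psi(2\eta)\ge\Psi(\eta)/8$, and $\Psi(\eta)\to0$ as $\eta\to\infty$ for each $d$. So for any fixed $M'$ we can choose $\eta\to\infty$ with $M'\le\Psi(\eta)\le8M'$.

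Apply Step 2 and then Step 1 to $f/\eta$. Up to an error tending to zero in $L^2$, the expression in (12) is a sum of independent terms of the form $\sigma_i(g_i)/\eta-q_i(g_i)$. For these terms the sum in (T4) is at least $\Psi(\eta)/2$. Therefore $\epsilon\le C/\sqrt{M'}$, which fails for large $M'$. ∎

We can now prove the lower bound. It holds for all selections at once, so $I$ may depend on the pool, the data and $\rho$.

**Theorem 1.** *Assume (1), and fix $\epsilon_0>0$. With probability tending to one as $d\to\infty$,*
$$\mathcal R(f)\ge\mathcal R_k(a_I)-\epsilon_0\qquad\text{for all }|I|\le n\text{ and all }f\in\mathcal M_I.$$

**Proof.** Otherwise there is a regular sequence of pools, along infinitely many $d$, with $I$ and $f$ violating the bound. By Lemma 1, $a=\lim a_I$ is finite. If $|I|<\sqrt n$, enlarge $I$ to size $\lceil\sqrt n\rceil$. This changes $a_I$ by $o(1)$.

Fix $0<\epsilon<\min\{1,\epsilon_0/2\}$. Add a small positive constant to $f$, so that it has no atom at zero and its sign changes with probability at most $\epsilon$. Then rescale it so that
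$$\mathbb P\{|f|<1\}\le\epsilon\le\mathbb P\{|f|\le1\}.$$
Lemma 7 gives
$$f=\sum_{\ell=0}^K\Phi_\ell c^{(\ell)}+\sum_i\varphi_i(G_i),$$
with every $\Phi_\ell c^{(\ell)}$ bounded. For $\ell\ge k$, the vector $c^{(\ell)}$ is bounded by (6) and Lemma 5. Add $\sum_{\ell>k}(c_i^{(\ell)})^2$ to $\psi_i$ and renumber the nodes.

Put $\xi=UX$, and write $\Pi\Phi_kc^{(k)}=\lambda\zeta_0$, with $\lambda\ge0$ and $\zeta_0$ a unit vector of $\mathbf G_k$. By Lemma 1, the coordinates of $\xi$ are orthogonal to the $G_i$ in the limit. Choose the bases in Lemma 3 to contain these coordinates, the $G_i$ and $\zeta_0$. We examine the harmonic components in turn.

For $\ell>k$, split $c^{(\ell)}$ at an index that tends to infinity slowly. By (6), the first part contributes $\sum_i(\lim c_i^{(\ell)})\mathrm{he}_\ell(G_i)$. By Lemma 4, the second lies in $\mathbf G_\ell$. Neither involves $\xi$ or $\zeta_0$.

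For $\ell<k$, every monomial has degree less than $k$ in $\xi$, and none involves $\zeta_0$.

For $\ell=k$, the variable $\zeta_0$ occurs only in the term $\lambda\zeta_0$. Apply (8) to the monomials of degree $k$ in $\xi$. It shows that the part of the expansion involving only $\xi$ is
$$p^\sharp(\xi)=\lim\sum_ic_i^{(k)}|Uw_i|^k\,\mathrm{he}_k\Big(\frac{Uw_i}{|Uw_i|}\cdot\xi\Big).$$
By Lemma 5, $\|p^\sharp\|_*\le\lambda\sqrt a$. All other monomials have degree less than $k$ in $\xi$.

By Lemma 6, the limit law of $(\xi,f)$ is therefore that of
$$\big(\xi,\ p^\sharp(\xi)+\lambda Z+q(\xi)+\Xi\big).$$
Here $(\xi,Z)$ is standard normal, $q$ is a random polynomial of degree less than $k$, $\Xi\in[-\infty,\infty]$, and $(q,\Xi)$ is independent of $(\xi,Z)$.

Let $\chi(t)=\frac12\int_{-1}^1\operatorname{sign}(t-u)\,du$. This function is continuous on $[-\infty,\infty]$ and equals $\operatorname{sign}t$ for $|t|\ge1$. The law of $UX$ converges in total variation, so approximating $F$ by continuous functions lets us pass to the limit in $\mathbb E[F(\xi)\chi(f)]$. Given $(q,\Xi,u)$, the limiting classifier is either constant or allowed in Definition 2. Thus
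$$\lim\mathbb E[F(\xi)\chi(f)]\le1-2\mathcal R_k(a).$$
The original $f$ therefore has limiting risk at least $\mathcal R_k(a)-2\epsilon$. By Proposition 1, this is a contradiction. ∎

Our main result shows that this bound is attained.

**Theorem 2.** *Let $k\ge2$, $d^{k+\delta}\le N\le\exp(d^{1-\delta})$ and $n\le d^k$. Suppose*
$$n\Big(\frac{2\log(N/n)}d\Big)^k\to a\in(0,\infty).$$
*Then*
$$\min_{|I|\le n}\ \inf_{f\in\mathcal M_I}\mathcal R(f)\longrightarrow\mathcal R_k(a)\quad\text{in probability}.$$
*The limit is unchanged if the activations are restricted to polynomials of degree at most $k$.*

**Proof.** Put $\omega=\sqrt{2\log(N/n)/d}$. Then $\omega\asymp\mu$, so (1) holds. The density of $\sqrt d\,Uw_i$ is proportional to $(1-|z|^2/d)_+^{(d-r-2)/2}$. At $|z|=t\omega\sqrt d$ it equals $(n/N)^{t^2+o(1)}$.

For fixed $t>1$, with probability tending to one only $o(n)$ nodes have $|Uw_i|>t\omega$. By Lemma 1 they contribute $o(1)$ to any $a_I$. Thus $\max_{|I|\le n}a_I\le a+o(1)$ in probability, and Theorem 1 gives the lower bound.

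For the upper bound, take $p$ from Proposition 1 and write it as a finite sum
$$p=\beta_0+\sum_j\beta_j\mathrm{he}_{\ell_j}(v_j\cdot\xi),\qquad \sum_{\ell_j=k}|\beta_j|=\|p\|_*,$$
with $|v_j|=1$, $1\le\ell_j\le k$ and $\beta_j\ne0$ for $j\ge1$. Choose quotas with $\sum_jn_j\le n$, taking $n_j=\lceil n\omega\rceil$ if $\ell_j<k$, and $n_j\sim n|\beta_j|/\|p\|_*$ if $\ell_j=k$.

By the density estimate, any fixed open set meeting the open unit ball contains more than $n$ of the points $Uw_i/\omega$, with probability tending to one. Looking only at the vectors $Uw_i$, we can therefore select disjoint sets $I_j$ of sizes $n_j$ on which $Uw_i=\omega(v_j+o(1))$. Put

$$
f(x)=\beta_0+\sum_j\frac{\beta_j}{n_j\omega^{\ell_j}}\sum_{i\in I_j}Q_{\ell_j}(w_i\cdot x). \tag{13}
$$

Condition on $X$ and on all $Uw_i$, with $\xi=UX$ in a bounded set. The directions of the remaining components of the $w_i$ are independent and uniform. The terms $Q_\ell(w_i\cdot X)$ are therefore independent, with variances tending to one and bounded fourth moments.

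Their means are the projections of the $e_i^\ell$ onto the harmonics that depend only on $\xi$. These harmonics have an orthonormal basis $(h_\alpha)_{|\alpha|=\ell}$ converging coefficientwise to the Hermite basis. Since $\omega\sqrt d\to\infty$, (2) gives, for $i\in I_j$, the mean
$$D_\ell^{-1/2}\sum_{|\alpha|=\ell}h_\alpha(\sqrt d\,Uw_i)h_\alpha(\xi)
=\omega^\ell\big(\mathrm{he}_\ell(v_j\cdot\xi)+o(1)\big).$$

Thus (13) has conditional mean $p(\xi)+o(1)$ and conditional variance
$$(1+o(1))\sum_j\frac{\beta_j^2}{n_j\omega^{2\ell_j}}\longrightarrow\frac{\|p\|_*^2}a.$$
By Lyapunov's central limit theorem, the risk of (13), averaged over the pool, tends to $\mathcal R_k(a)$. The optimal risk is bounded, is at least $\mathcal R_k(a)-o(1)$ in probability, and has mean at most $\mathcal R_k(a)+o(1)$. Hence it converges in probability. ∎

The construction uses knowledge of $\rho$. A Markov sample can replace that knowledge.

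**Corollary 1.** *In the setting of Theorem 2, let $\mathbf z=(z_1,\dots,z_m)$ be a stationary u.e.M.c. independent of the pool. Let $f_{\mathbf z}$ minimize the empirical misclassification rate over $|I|\le n$ and polynomial activations of degree at most $k$. If $n\log(Nm)\log m=o(m)$, then $\mathcal R(f_{\mathbf z})\to\mathcal R_k(a)$ in probability.*

**Proof.** By Sauer's lemma, the class produces at most $N^n(m+1)^{(k+1)n}$ labelings of $m$ points. Choose $j=O(\log m)$ with $\gamma\tau^j\le m^{-2}$. Each of the $j$ subsequences with spacing $j$ is within total variation distance $1/m$ of an independent sample. The Vapnik–Chervonenkis inequality then bounds the expected uniform deviation of the empirical risk by $C\sqrt{jn\log(Nm)/m}+1/m$, which tends to zero. Apply Theorem 2. ∎

## 4. Evaluation of sampling schemes

The following comparisons are consequences of the theorems; no experiments are reported.

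**Independent sampling and Markov sampling with bounded loss.** Since $\mathbb E|Uw_i|^{2k}=O(d^{-k})$, a scheme confined to the first $o(d^k)$ candidates has $a_I\to0$ in probability. Under (1), its risk is at least $\mathcal R_{k-1}^{\rm poly}-o(1)$. This covers an ELM with independent nodes, however its training data are sampled. It also covers kernel centres chosen by a Metropolis rule of the kind used in [1], when the pilot loss is bounded. Such a rule accepts with probability bounded below, so it inspects only $O(n)$ candidates with probability tending to one.

**Polynomial pools.** Let $N=d^{k+c}$ with $c>0$. Optimal selection reaches $\mathcal R_k(a)$ at width
$$n\sim\frac{a\,d^k}{(2c\log d)^k}.$$
Selection therefore saves a factor of order $(\log d)^k$ in width, and no selection rule saves more. The nodes in (13) can be collected in one accept–reject pass through the pool.

For example, let $Y=\operatorname{sign}(\xi_1\xi_2)$ and $k=2$. An affine classifier errs on at least one of the four points $(\pm\xi_1,\pm\xi_2)$, so $\mathcal R_1^{\rm poly}\ge1/4$. At the width above, the schemes of the previous paragraph have risk at least $1/4-o(1)$. Since $\|\xi_1\xi_2\|_*=\sqrt2$, optimal selection has limiting risk at most
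$$\mathbb P\big\{|\xi_1\xi_2|<\sqrt{2/a}\,Z\big\}=O(a^{-1/2}\log a)\qquad(a\to\infty).$$

**Subexponential pools.** Let $\log N\sim d^\theta$ with $0<\theta<1$, and let $n\sim d^\beta$. Suppose $\beta/(1-\theta)>2$ is not an integer, and let $j$ be its integer part. Apply Theorem 1 with $k=j+1$, and Theorem 2 with $k=j$ and arbitrarily large $a$. The optimal risk tends to $\mathcal R_j^{\rm poly}$. Searching the pool thus gives the attainable degree $\lfloor\beta/(1-\theta)\rfloor$.

## 5. Conclusion

We have determined the limiting misclassification risk of an ELM whose nodes are optimally selected from a random pool. Degree $k$ requires width of order $(d/\log N)^k$, and $\mathcal R_k(a)$ describes the whole transition. The lower bound covers every selection rule, training loss and activation function.

The results assume spherical inputs and fixed $F$, $r$ and $k\ge2$, and the proof gives no rate in $d$. The estimator in Corollary 1 is not claimed to be computationally efficient. Finite-dimensional rates, and efficient samplers that attain the limit without knowing $U$, remain to be found.

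## Appendix

We keep the regular sequence of pools and the ultrafilter of Section 3. Norms $\|z\|_q$ of functions of the variables $g_i$ refer to the Gaussian measure.

**Lemma 8.** *Fix integers $s,D,L$ and a number $q>1$. For $|S|\le s$ and $z:\mathbb R^S\to\mathbb R$,*

$$
|\mathbb Ez(G_S)-\mathbb Ez(g_S)|\le Cd^{-\kappa}\|z\|_q. \tag{14}
$$

*If $z$ is Gaussian-orthogonal to the polynomials of degree less than $D+L$, and $T$ is a polynomial of degree at most $D$ on the sphere, then*

$$
|\mathbb E[T\,z(G_S)]|\le Cd^{-\kappa L}\|T\|\,\|z\|_q. \tag{15}
$$

**Proof.** The Gram matrix $\Sigma$ of $(w_i)_{i\in S}$ is within $O(d^{-2\kappa})$ of the identity. The density of $G_S$ relative to that of $g_S$ is
$$R(x)=C_{d,S}\,e^{x^Tx/2}\big(1-x^T\Sigma^{-1}x/d\big)_+^{(d-|S|-2)/2},\qquad C_{d,S}=1+O(d^{-2\kappa}).$$
Expanding the logarithm shows that $R$ extends to a bounded holomorphic function on the complex ball $|x|\le2d^\kappa$. For all real $x$, we have $R(x)\le Ce^{o(1)|x|^2}$.

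Let $R_L$ be the Taylor polynomial of $R$ of degree less than $L$. Cauchy's estimates and the last bound give
$$|R(x)-R_L(x)|\le C(|x|d^{-\kappa})^Le^{o(1)|x|^2}\qquad(x\in\mathbb R^S).$$
So $R-R_L$ is $O(d^{-\kappa L})$ in every fixed Gaussian $L^{q'}$ with $q'<\infty$. Taking $L=1$ proves (14).

The conditional expectation $\mathbb E[T|G_S]$ is a polynomial in $G_S$ of degree at most $D$. Its coefficients are $O(\|T\|)$, since $R\ge1/2$ on the unit ball. Its product with $R_L$ is orthogonal to $z$, so Hölder's inequality gives (15). ∎

**Proof of Lemma 6.** We compare the spherical model, with variables $G_i$, and the independent model, with variables $g_i$. Let $H=\{1,\dots,h\}$ and $E\subset I\setminus H$. Write $\psi_S=\prod_{i\in S}\psi_i$.

We allow any functions $(b_i)_{i\in E}$ that are orthogonal to the polynomials of degree at most $K$ and satisfy $\|b_i\|_q^q\le C_q\psi_i$ for all $q\ge2$. The given $b_i$ qualify, as do their Hermite truncations of any fixed degree.

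A *kernel* is a family of functions $c_S(g_H,g_S)$, indexed by the sets $S\subset E$ of size at most a fixed $s$, such that
$$|c_S|\le C\prod_{i\in S}u_i(g_i),\qquad u_i\ge0,\qquad \|u_i\|_q^q\le C_q\psi_i\quad(q\ge1).$$
Define
$$B=\sum_{i\in E}b_i,\qquad
W_t(c)=\sum_Sc_S\sum_{\substack{A\subset E\setminus S\\|A|=t}}\prod_{i\in A}b_i,\qquad
\bar c(g_H)=\sum_S\mathbb E[c_S|g_H].$$
The function $\bar c$ is uniformly bounded. With $W_{-1}=0$, direct multiplication gives

$$
BW_t(c)=(t+1)W_{t+1}(c)+W_{t-1}(c')+W_t(c''), \tag{16}
$$

where $c'_S=\sum_{i\in S}b_i^2c_{S\setminus\{i\}}$ and $c''_S=c_S\sum_{i\in S}b_i$. Both $c'$ and $c''$ are kernels.

*Step 1: means agree.* Hölder's inequality gives $\sum_S\psi_S^{1/q}\le Cn^{s(1-1/q)}$. For $q$ close to one, this is bounded by an arbitrarily small power of $d$. So (14) shows that $W_0(c)$ has the same mean in both models, up to $o(1)$.

For $t\ge1$, each term of $W_t(c)$ is orthogonal to the polynomials of degree less than $t(K+1)$. Its independent mean is zero. By (15), the spherical mean of $W_t(c)$ has absolute value at most
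$$Cn^{s(1-1/q)}\big(\sqrt n\,d^{-\kappa(K+1)}\big)^t\to0.$$

By (16), the moments of $B$ agree asymptotically in the two models. Let $\nu$ count the indices $i\in E$ with $J_i\ne0$. Since $\binom\nu t$ has the form $W_0(c)$, in both models

$$
\mathbb EB^2\le\sum_{i\in E}\psi_i+o(1),\qquad
\mathbb E\binom\nu t\le\frac{(\sum_{i\in E}\psi_i)^t}{t!}+o(1). \tag{17}
$$

*Step 2: reduction to small summands.* The numbers $\psi_i^*=\lim\psi_i$ are summable. Choose $h_d\to\infty$ so slowly that $\sum_{i\le h_d}|\psi_i-\psi_i^*|\to0$. By (17), the sum of the terms with $h<i\le h_d$ tends to zero in probability in both models, as $d\to\infty$ and then $h\to\infty$. We may enlarge $h$, so it suffices to prove the lemma with these terms deleted. From now on $E=\{i>h_d\}$, and $\max_{i\in E}\psi_i\to0$.

*Step 3: polynomial summands.* We first show that, for every $T\in\mathbf P$,

$$
\mathbb E[TW_0(c)]=\mathbb E[T\bar c(G_H)]+o(1). \tag{18}
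$$

The Hoeffding decomposition in the variables of $E$ gives $W_0(c)=\bar c+\sum_{S\ne\emptyset}\hat c_S$. Each $\hat c_S$ is centred in every variable of $S$, and $\|\hat c_S\|_q\le C\psi_S^{1/q}$.

Let $z_S$ be the Hermite truncation of $\hat c_S$ at a large fixed degree. There are $O(n^s)$ terms, so (15) lets us replace every $\hat c_S$ by $z_S$ with total error $o(1)$. The $z_S$ are Gaussian-orthogonal, and $\|z_S\|_4\le C\psi_S^{1/q}$. By (14),
$$\mathbb E\Big(\sum_{S\ne\emptyset}z_S(G)\Big)^2
\le C\sum_{S\ne\emptyset}\psi_S^{2/q}+Cd^{-\kappa}\Big(\sum_S\psi_S^{1/q}\Big)^2.$$
This tends to zero for $q$ close to one, which proves (18).

Now suppose the $b_i$ are polynomials of bounded degree. Then $B$ is a finite sum of terms $\sum_i\beta_i\mathrm{he}_\ell(G_i)$, with $\ell>K$, $|\beta|=O(1)$ and $\max_i|\beta_i|\to0$. By (15), the coefficient of $Q_j$ in $\mathrm{he}_\ell$ is $O(d^{-\kappa(\ell-j)})$. By (7), each harmonic component of degree $j<\ell$ has norm $O(d^{-\kappa}+\sqrt n\,d^{-\kappa\ell})=o(1)$. Lemma 4 therefore gives

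$$
B\in\bigoplus_{\ell>K}\mathbf G_\ell. \tag{19}
$$

Let $v=\sum_i\|b_i\|_2^2$. Uniformly in $g_H$, we have $\overline{c'}=v\bar c+o(1)$. Also $\overline{c''}=o(1)$, because $\mathbb Eu_i|b_i|\le\|u_i\|_{4/3}\|b_i\|_4\le C\psi_i^{5/4}$.

Define polynomials $P_t$ by $P_{-1}=0$, $P_0=1$ and $(t+1)P_{t+1}(x)=xP_t(x)-vP_{t-1}(x)$. These are multiples of the Hermite polynomials for variance $v$. Since $TB\in\mathbf P$, induction from (16) and (18) gives

$$
\mathbb E[TW_t(c)]=\mathbb E[T\bar c(G_H)P_t(B)]+o(1)\qquad(T\in\mathbf P). \tag{20}
$$

*Step 4: mixed moments agree.* Return to the original $b_i$, and let $T$ be a fixed polynomial in $(\zeta,G_H)$. In $W_t(c)$, replace the factors $b_i$ one at a time by their Hermite truncations at a large fixed degree. By (15), this changes $\mathbb E[TW_t(c)]$ by $o(1)$. Apply (20), and then use (15) to replace $\bar c$ by a Hermite truncation of sufficiently high degree.

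By (19) and Lemma 3, the truncated $B$ is asymptotically normal, with variance $\lim v$, and independent of $(\zeta,G_H)$. The limit is therefore zero for $t\ge1$. For $t=0$ it is $\lim\mathbb E[T(\zeta^*,g_H)\bar c(g_H)]$. These are the values in the independent model. By (16), all the moments $\mathbb E[TB^jW_0(c)]$ agree asymptotically.

*Step 5: laws agree.* Put $J_H=\sum_{i\in H}\varphi_i$ and $J=J_H+\sum_{i\in E}J_i$. For a continuous $\chi:[-\infty,\infty]\to[-1,1]$ and $|S|<t$, define
$$c_S=\sum_{A\subset S}(-1)^{|S\setminus A|}\chi\Big(J_H+\sum_{i\in A}J_i\Big).$$
This vanishes unless $J_i\ne0$ for all $i\in S$, and $|c_S|\le2^{|S|}$. So $c$ is a kernel.

By Möbius inversion, $W_0(c)=\chi(J)$ when $\nu<t$. In all cases,
$$|W_0(c)-\chi(J)|\le3^t\binom\nu t.$$
By (17), the limiting $L^1$ error is at most $(3M)^t/t!$, and $W_0(c)$ is bounded in $L^2$.

Let $V$ be a fixed linear combination of the coordinates of $(\zeta,G_H,B)$. Its limiting moments are those of the independent model, where all its exponential moments are bounded. Thus the Taylor polynomials of $e^{\mathrm iV}$ approximate it in the limiting $L^2$ norm in both models. Step 4 shows that $\mathbb E[e^{\mathrm iV}W_0(c)]$ has the same limit in both. Letting $t\to\infty$ gives the same conclusion for $\mathbb E[e^{\mathrm iV}\chi(J)]$.

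Hence $(\zeta,G_H,B,J)$ has the same limit law in the two models. Since $B$ is tight and addition is continuous on $\mathbb R\times[-\infty,\infty]$, the same holds for $(\zeta,G_H,B+J)$. ∎

## References

[1] P. Yuan, H. Chen, Y. Zhou, X. Deng, B. Zou, Generalization ability of extreme learning machine with uniformly ergodic Markov chains, Neurocomputing 167 (2015) 528–534.

[2] G.-B. Huang, Q.-Y. Zhu, C.-K. Siew, Extreme learning machine: theory and applications, Neurocomputing 70 (2006) 489–501.

[3] J. Xu, Y.Y. Tang, B. Zou, Z. Xu, L. Li, Y. Lu, B. Zhang, The generalization ability of SVM classification based on Markov sampling, IEEE Trans. Cybern. 45 (2015) 1169–1179.

[4] G.-B. Huang, L. Chen, Enhanced random search based incremental extreme learning machine, Neurocomputing 71 (2008) 3460–3468.

[5] Z. Bai, G.-B. Huang, D. Wang, H. Wang, M.B. Westover, Sparse extreme learning machine for classification, IEEE Trans. Cybern. 44 (2014) 1858–1870.

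[6] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari, Linearized two-layers neural networks in high dimension, Ann. Statist. 49 (2021) 1029–1054.

[7] H. Hu, Y.M. Lu, T. Misiakiewicz, Asymptotics of random feature regression beyond the linear scaling regime, arXiv:2403.08160.

[8] P. Kamath, O. Montasser, N. Srebro, Approximate is good enough: probabilistic variants of dimensional and margin complexity, in: COLT, 2020.

[9] E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir, Proving the lottery ticket hypothesis: pruning is all you need, in: ICML, 2020.

[10] B. Moniri, D. Lee, H. Hassani, E. Dobriban, A theory of non-linear feature learning with one gradient step in two-layer neural networks, in: ICML, 2024.

[11] G. Kolossov, A. Montanari, P. Tandon, Towards a statistical theory of data selection under weak supervision, in: ICLR, 2024.

[12] H. Cui, Y.M. Lu, Asymptotic theory of iterated empirical risk minimization, with applications to active learning, arXiv:2601.23031.

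[13] D.M. Kane, A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions, arXiv:1204.0543.

[14] A. De, R.A. Servedio, Efficient deterministic approximate counting for low-degree polynomial threshold functions, in: STOC, 2014.

[15] I. Diakonikolas, P. Gopalan, R. Jaiswal, R.A. Servedio, E. Viola, Bounded independence fools halfspaces, SIAM J. Comput. 39 (2010) 3441–3462.

[16] K. Costello, T. Tao, V. Vu, Random symmetric matrices are almost surely nonsingular, Duke Math. J. 135 (2006) 395–413.

[17] R. Latała, Estimates of moments and tails of Gaussian chaoses, Ann. Probab. 34 (2006) 2315–2331.

[18] R. Adamczak, P. Wolff, Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order, Probab. Theory Relat. Fields 162 (2015) 531–586.

[19] D. Nualart, G. Peccati, Central limit theorems for sequences of multiple stochastic integrals, Ann. Probab. 33 (2005) 177–193.

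[20] G. Peccati, C.A. Tudor, Gaussian limits for vector-valued multiple stochastic integrals, in: Séminaire de Probabilités XXXVIII, Springer, 2005, pp. 247–262.

[21] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Math. Res. Lett. 8 (2001) 233–248.

[22] C.-G. Esseen, On the concentration function of a sum of independent random variables, Z. Wahrscheinlichkeitstheorie verw. Geb. 9 (1968) 290–308.

[23] O. Guédon, A.E. Litvak, A. Pajor, N. Tomczak-Jaegermann, On the interval of fluctuation of the singular values of random matrices, J. Eur. Math. Soc. 19 (2017) 1469–1505; arXiv:1509.02322.
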